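# BEYOND SIGN ALIGNMENT: FORWARD KL HAS THE OPTIMAL STABILITY MARGIN IN ON-POLICY DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Token-level on-policy distillation (OPD) prescribes a direction for the student's logits, which shared parameters and preconditioners then distort. Gradient flow on a loss tolerates every relative distortion below 100%. OPD is not a gradient flow, and we determine how much distortion it tolerates. We prove that every update rule has a sharp *stability margin*. Below it, training descends a hidden loss. Above it, one shared parameter can take a fully expressive student from near-perfect agreement with the teacher to near-total disagreement. For responses of length $H$, forward KL has margin $\Theta(1/H)$, uniformly over teachers and vocabularies. This order is optimal among all token-level rules, conservative or not. Every other smooth, strictly convex f-divergence has an exponentially small or zero margin, and so does every tail-damped rule. Reverse KL and Jensen–Shannon have margin zero at length two. The sign-corrected field m-RKL has margin at most $\sqrt{2/V}$ at length one, where $V$ is the vocabulary size. Finally, forward KL is the only such divergence for which weighting token positions secures convergence at every finite kernel condition number.

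## 1 INTRODUCTION

On-policy distillation trains a language model on its own responses, with a teacher supplying a target distribution at each prefix (Agarwal et al., 2024; Gu et al., 2024; cf. Ross et al., 2011). The main design choice is the rule that turns the two next-token distributions into an update. Candidates include forward KL (FKL), reverse KL (RKL), Jensen–Shannon (JS), skewed divergences (Ko et al., 2024), and directly edited gradients.

Recent work compares these rules through their logit gradients. Anonymous (2026), our starting point, shows that FKL is the only f-divergence whose gradient always has the sign of the student–teacher probability gap. That paper introduces m-RKL, a non-conservative correction of RKL with the same property, and proves that it decreases FKL when the logits follow it exactly. It leaves guarantees under preconditioning open. Strauss et al. (2026) analyze tabular students and show that RKL and JS gradients, unlike those of FKL, can nearly vanish far from the teacher. Zhao et al. (2026) allow shared parameters and prove recovery near the teacher. Piskorz et al. (2026) observe that FKL is more stable than RKL when clipping is removed. This leaves a global question: *which rules still bring the student to the teacher when the logits do not move exactly as prescribed?*

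The difficulty is that token-level OPD does not differentiate through its sampling distribution. Its update therefore need not descend any loss, even when each token's update is a gradient. Temporal-difference learning has a similar difficulty. Tsitsiklis & Van Roy (1997) made it diverge with a one-parameter nonlinear model, and Brandfonbrener & Bruna (2020) proved that it converges when the tangent kernel is sufficiently well conditioned. The latter is the closest precedent for our formulation. In imitation learning, Cheng & Boots (2018) found a stability threshold for value aggregation, which concerns the sensitivity of the loss to the policy.

We identify the exact conditioning threshold for OPD and optimize it over all token-level rules. Our contributions are as follows:

- We show that a rule's stability margin is determined by its circulation around closed paths, and that training can fail almost completely above the margin (Theorem 1).
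- We prove global convergence of on-policy FKL with margin at least $1/(200H)$. With discounted positions, it converges at any prescribed condition number (Theorem 2).
- We prove that no token-level rule, including any gradient-field correction, has margin better than $O(1/H)$ (Theorem 3).
- We separate FKL exponentially from every other smooth, strictly convex f-divergence (Theorem 4) and from every tail-damped rule (Proposition 1). We also show that m-RKL does not inherit its stability (Proposition 2).

## 2 PRELIMINARIES

### 2.1 On-Policy Distillation

An *instance of horizon $H$* consists of finitely many prompts with positive probabilities, each carrying a finite tree of responses of length at most $H$. An internal node $s$ is a *context*, and $|s|\in\{0,\dots,H-1\}$ is its depth. Each context has a finite set of at least two available tokens, which may depend on the context, and a teacher distribution $p_s$ of full support.

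The student uses $q_s=\operatorname{softmax}(z_s)$, with logits centered to sum to zero. We write $z=(z_s)_s$, and $z^*$ for the teacher's centered logits. Let $Q_s$ and $P_s$ be the probabilities that student and teacher reach node $s$, including the probability of the prompt. All norms are Euclidean.

### 2.2 Logit Fields and the f-Divergence Family

A *rule* $G$ assigns to each teacher distribution $p$ a continuous, zero-sum vector field $G(\cdot,p)$ on one context's logits. We require only that

$$\langle G(z_s,p_s),\,z_s-z_s^*\rangle>0\quad\text{whenever } z_s\ne z_s^*. \tag{1}$$

By continuity, $G$ vanishes at the teacher. Averaging over student rollouts gives the **on-policy field**

$$F_s(z)=Q_s(z)\,G(z_s,p_s). \tag{2}$$

When we refer to *position weights*, $F_s$ is further multiplied by a number $\alpha_{|s|}>0$. Otherwise all positions have weight one.

Throughout, an f-divergence $D_f(p\|q)=\sum_kq_kf(p_k/q_k)$ has $f\in C^2(0,\infty)$, $f''>0$ and $f(1)=0$. Its logit gradient is

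$$G_k=q_k\Big(g(u_k)-\sum_jq_jg(u_j)\Big),\qquad u_k=\frac{p_k}{q_k},\quad g(u)=f(u)-uf'(u). \tag{3}$$

Here $g'=-uf''<0$. The inner product in Eq. (1) equals $\operatorname{Cov}_q(g(u),-\log u)$, so Eq. (1) holds. For FKL, $G=q-p$.

The m-RKL field starts from the vector with entries $q_k\log(q_k/p_k)$ and multiplies its negative entries by the common factor that makes the sum zero. It satisfies Eq. (1) because each entry has the sign of $\log(q_k/p_k)$.

### 2.3 From Parameters to Logits

Let the student have parameters $\theta$ and Jacobian $J=\partial z/\partial\theta$. With a symmetric preconditioner $M_t$, the expected small-step dynamics are $\dot\theta=-M_tJ^\top F$. Hence

$$\dot z=-K_tF(z),\qquad K_t=JM_tJ^\top. \tag{4}$$

If the kernel $K_t$ is a constant positive definite matrix $K$, then Eq. (1) makes $\langle z-z^*,K^{-1}(z-z^*)\rangle$ a strict Lyapunov function. Every rule then converges. Differences in stability appear only when the kernel changes during training.

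Suppose the spectrum of $K_t$ stays in $[1,\kappa]$. After rescaling time by $(1+\kappa)/2$, Eq. (4) gives

$$\|\dot z+F(z)\|\le\delta\,\|F(z)\|,\qquad \delta=\frac{\kappa-1}{\kappa+1}. \tag{5}$$

A **$\delta$-trajectory** is a locally Lipschitz path on $[0,\infty)$ that satisfies this inequality almost everywhere. This is the standard relative-error model for gradient methods (e.g., de Klerk et al., 2017). It also covers singular kernels and compressed updates whenever the inequality holds along the run.

## 3 METHODOLOGY

### 3.1 Stability Margin, Circulation, and Hidden Losses

If $F$ is the gradient of a nonnegative loss, every $\delta$-trajectory with $\delta<1$ satisfies $\int_0^\infty\|F\|^2dt<\infty$. We ask how much of this guarantee survives in OPD.

**Definition 1 (Stability Margin).** The margin $\sigma_H(G)$ is the supremum of those $\delta\in[0,1)$ for which every $\delta$-trajectory, on every instance of horizon $H$, satisfies $\int_0^\infty\|F\|^2dt<\infty$. It is zero if there is no such $\delta$.

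For a Lipschitz path $\zeta$, define its *work* and *cost* by

$$W(\zeta)=-\int_\zeta\langle F,dz\rangle,\qquad C(\zeta)=\int_\zeta\|F\|\,\|dz\|.$$

The *relative circulation* $\rho_H(G)\in[0,1]$ is the supremum of $W/C$ over all closed paths of positive cost, in all instances of horizon $H$.

**Theorem 1 (Sharp Threshold).** *For every rule and every choice of position weights,*

$$\sigma_H(G)=\sqrt{1-\rho_H(G)^2}. \tag{6}$$

*(i) If $\delta<\sigma_H(G)$, every instance has a locally Lipschitz loss $L\ge0$ that decreases along all $\delta$-trajectories and satisfies $\|\nabla L-F\|\le\rho_H(G)\|F\|$ almost everywhere. Every bounded $\delta$-trajectory converges to the teacher.*

*(ii) If $\sigma_H(G)<\delta<1$ and $\varepsilon\in(0,1)$, there are an instance and a $C^1$ student*

$$z(u,\vartheta)=u+\psi(\vartheta),\qquad\vartheta\in\mathbb R,$$

*whose kernel $JJ^\top$ has spectrum in $[1,\frac{1+\delta}{1-\delta}]$ at every parameter value, and on which unpreconditioned OPD has the following run. The total variation distance between student and teacher responses, averaged over prompts, starts at most $\varepsilon$ and is at least $1-\varepsilon$ at all sufficiently late times. The logits eventually cycle forever.*

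The student in (ii) is a table of logits plus one shared parameter, so it can represent the teacher exactly. The loss in (i) is an action potential in the sense of Mañé (1997), and the duality between cycles and potentials goes back at least to Sullivan (1976). Circulation also yields cyclic adversaries in online learning (Soleymani et al., 2026). What makes our threshold exact is that many prompts can traverse one loop out of phase. An average bound on the error then becomes a bound at every instant. See Appendix A.1.

### 3.2 Forward KL: Global Convergence under a Changing Kernel

**Theorem 2 (Stability of Forward KL).** *Consider on-policy FKL on any instance of horizon $H$, from any initialization.*

*(i) Every $\delta$-trajectory with $\delta<1/(200H)$ converges to the teacher, and $\sigma_H(\mathrm{FKL})\ge1/(200H)$.*

*(ii) Let $\kappa\ge1$, and use position weights $\alpha_h=\gamma^h$ with $\gamma=1/(3\sqrt\kappa)$. Every solution of Eq. (4) whose kernel has spectrum in $[1,\kappa]$ converges to the teacher.*

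The threshold does not depend on the vocabulary, the number of contexts, or the student's coverage of the teacher. The proof of (i) constructs a loss that clips the student's mass outside the teacher's most likely token. The clipping level depends on the teacher's confidence and on $1/H$. With this choice, the mismatch $Q_s-P_s$ telescopes down the tree. See Appendix A.2.

### 3.3 Arbitrary Fields: A Matching Barrier

One might hope to remove the dependence on $H$ by designing a better field. This is impossible.

**Theorem 3 (Universal Barrier).** *There is an absolute constant $C_0$ such that $\sigma_H(G)\le C_0/H$ for every rule $G$ and every $H$. Consequently,*

$$\frac1{200H}\le\sigma_H(\mathrm{FKL})\le\sup_G\sigma_H(G)\le\frac{C_0}{H}. \tag{7}$$

The rule may be non-conservative, unbounded, and tuned to $H$. If it is bounded for each fixed teacher, as FKL is, the proof uses only two-token contexts.

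The main construction is a comb. While training corrects one context on its spine, the later contexts are almost never visited, so a small distortion can corrupt them. Successive corrections expose $\Theta(H)$ branches of length $\Theta(H)$. Training performs order $H^2$ units of work, while the squared distortion needed to restart the process is of order one. See Appendix A.5.

### 3.4 Other Divergences: The Price of Sign Reversal and Tail Damping

**Theorem 4 (Uniqueness of Forward KL).** *Let $D_f$ be an f-divergence that is not a multiple of FKL. There is $c_f>0$ such that, under any position weights,*

$$\sigma_H(D_f)\le2e^{-c_f(H-2)}\qquad(H\ge3). \tag{8}$$

*If $f'(\infty)<\infty$, then under any position weights $\sigma_H(D_f)=0$ for all $H\ge2$, already with three tokens.*

The second case includes RKL, JS, squared Hellinger, and both skewed KL divergences. Eq. (8) also covers every nontrivial mixture of FKL and RKL. Together with Theorem 2(ii), it shows that FKL is the only f-divergence, up to scale, that position weights can stabilize for all $H$ and $\kappa$.

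The proof (Appendix A.6) explains why sign alignment matters for convergence. Without it, a likely token can have the wrong probability and zero gradient. The rest of the gradient can be spread over many unlikely tokens, where its norm is negligible. The student then changes which contexts it trains on while meeting almost no resistance.

Sign alignment alone is not sufficient. Anonymous (2026) also seeks *tail damping*, meaning small updates on tokens that the student considers unlikely. The next result applies whether or not the rule is sign-aligned.

**Proposition 1 (Tail Damping Is Exponentially Fragile).** *Suppose that, for some two-token teacher $(p_0,p_1)$, a rule satisfies $|G_0|=O(q_0^\beta)$ as $q_0\to0$, for some $\beta>0$. Then*

$$\sigma_H(G)\le2(1+p_0)^{-(H-1)/2}. \tag{9}$$

This includes sampled-token updates whose advantage is the log-probability ratio, with or without clipping.

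### 3.5 m-RKL: A Descent Direction with Vanishing Margin

The rescaling factor in m-RKL is unbounded, so Proposition 1 does not apply to it. However, the correction creates circulation within a single context, where every f-divergence has margin one.

**Proposition 2 (Margin of m-RKL).** *Restricted to contexts with at most $V\ge3$ tokens, $\sigma_1(\text{m-RKL})\le\sqrt{2/V}$.*

For $V=150{,}000$, the failure in Theorem 1(ii) therefore occurs with kernel condition number at most $1.01$.

**Table 1:** Stability margins. The critical condition number is $(1+\sigma_H)/(1-\sigma_H)$.

| Rule | Margin |
|---|---|
| Best possible token-level rule | $\Theta(1/H)$ |
| FKL | $\Theta(1/H)$ |
| Any other f-divergence | at most $e^{-\Omega(H)}$ |
| Any tail-damped rule | at most $e^{-\Omega(H)}$ |
| RKL, JS, Hellinger, skewed KL | $0$ for $H\ge2$ |
| m-RKL | at most $\sqrt{2/V}$ for $H\ge1$ |

## 4 CONCLUSION

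Once the map from parameter updates to logit updates is allowed to change, the choice of divergence determines whether OPD is guaranteed to converge. Forward KL attains the best possible margin up to an absolute constant, and no other f-divergence comes close. Editing the token-level gradient cannot improve its order.

These are worst-case results about expected, continuous-time dynamics. A finite kernel condition number requires an overparameterized student. Our counterexamples use designed parameterizations and extreme probabilities, and discounting buys stability at the price of slow learning at late positions. The results are therefore compatible with the reported benchmark gains of RKL and m-RKL. Whether transformers approach these worst cases remains open.

## A PROOFS OF STATEMENTS

### A.1 Proof of Theorem 1 (Sharp Threshold)

Write $\rho=\rho_H(G)$. The proof also applies when the number of tokens per context is capped.

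**Step 1: Construct the Hidden Loss.** Suppose $\delta<\sqrt{1-\rho^2}$. Define

$$L(z)=\inf\{\rho C(\zeta)-W(\zeta):\ \zeta\text{ runs from }z^*\text{ to }z\}.$$

Every closed path has $\rho C-W\ge0$. Closing $\zeta$ with a segment shows that $L$ is finite, and $L(z^*)=0$. For any path $\zeta$ from $z$ to $z'$, concatenation gives

$$L(z')-L(z)\le\rho C(\zeta)-W(\zeta). \tag{10}$$

Applied to segments, this shows that $L$ is locally Lipschitz and that $\|\nabla L-F\|\le\rho\|F\|$ wherever $L$ is differentiable. The exact flow converges to $z^*$ by Section 2.3 and does not increase $L$. Thus $L\ge0$.

A $\delta$-trajectory satisfies $-\langle F,\dot z\rangle\ge\sqrt{1-\delta^2}\,\|F\|\|\dot z\|$ and $\|\dot z\|\ge(1-\delta)\|F\|$. By Eq. (10), $L$ decreases along it and

$$(1-\delta)\big(\sqrt{1-\delta^2}-\rho\big)\int_0^\infty\|F\|^2dt\le L(z(0)).$$

If the trajectory is bounded, $F(z(t))$ is uniformly continuous in $t$ and therefore tends to zero. The only zero of $F$ is $z^*$, so $z(t)\to z^*$.

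**Step 2: Express Circulation as Mean Squared Error.** For a closed path with a time parameterization, put

$$\mathcal E=\int\|F\|^2dt,\qquad\mathcal R=\int\|\dot z+F\|^2dt=\int\|\dot z\|^2dt-2W+\mathcal E.$$

Since $W\le\rho C\le\rho\,(\mathcal E\int\|\dot z\|^2dt)^{1/2}$, we have

$$(1-\rho^2)\,\mathcal E\le\mathcal R. \tag{11}$$

Now suppose $\sqrt{1-\rho^2}<\delta<1$. Choose a closed path with $r=W/C>\sqrt{1-\delta^2}$, and traverse it at speed $r(\|F\|+\eta)$. As $\eta\to0$, we get $\mathcal E\to C/r$ and $\mathcal R\to(1-r^2)C/r$. Fix a small $\eta$ and mollify. This gives a smooth periodic path $\zeta$, of some period $T$, with $\mathcal R<\delta^2\mathcal E$.

**Step 3: Stagger the Prompts.** Take $N$ copies of the instance and divide all prompt probabilities by $N$. Let copy $j$ follow $\zeta((t+jT)/N)$. On the combined instance, $N\|\dot z+F\|^2$ and $N\|F\|^2$ are Riemann sums. They converge uniformly in $t$ to $\mathcal R/T$ and $\mathcal E/T$. For large $N$ we obtain a periodic path with

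$$\|\dot z+F\|^2\le\delta^2\|F\|^2-c\qquad\text{for all }t, \tag{12}$$

for some $c>0$. It has $\int_0^\infty\|F\|^2dt=\infty$. Together with Step 1, this proves Eq. (6) and (i).

**Step 4: Spread the Failure.** Multiply the probabilities of these prompts, and the speed of the path, by $\varepsilon/2$. Eq. (12) persists with a smaller $c$. Divide the remaining probability equally among $M$ new one-step prompts with teacher $(1-\varepsilon/4,\varepsilon/4)$.

Choose a smooth logit path $\beta$ that starts at this teacher and represents $(\varepsilon/4,1-\varepsilon/4)$ from time one onward. Let every new prompt follow $\beta(t/M)$. Together they add $O(1/M)$ to the left side of Eq. (12). For large $M$, the combined path therefore satisfies $\|\dot z+F\|<\delta\|F\|$ at all times. Its total variation error starts at most $\varepsilon/2$ and is eventually at least $(1-\varepsilon/2)^2\ge1-\varepsilon$.

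**Step 5: Realize the Path with One Shared Parameter.** Write $\dot z=-(F+e)$, so that $\|e\|<\delta\|F\|$. Speeding up by $1/(1-\delta)$ gives $\dot z=-(F+\xi)$, where $\xi=(\delta F+e)/(1-\delta)$. Then $\langle\xi,F\rangle>0$ and

$$\|\xi\|^2\le\frac{2\delta^2\|F\|^2+2\delta\langle e,F\rangle}{(1-\delta)^2}=\frac{2\delta}{1-\delta}\langle\xi,F\rangle.$$

Set $\vartheta(0)=0$ and define

$$\dot\vartheta=\sqrt{\langle\xi,F\rangle},\qquad\psi'(\vartheta(t))=-\frac{\xi}{\sqrt{\langle\xi,F\rangle}},\qquad u=z-\psi(\vartheta).$$

The function $\dot\vartheta$ is continuous, positive and eventually periodic. So this defines $\psi$ on $[0,\infty)$ up to a constant, and we extend it affinely to $\mathbb R$. We have $\dot u=-F$ and $\dot\vartheta=-\langle\psi',F\rangle$, which are the OPD equations for this student. Its kernel is $I+\psi'\psi'^\top$, and $\|\psi'\|^2\le2\delta/(1-\delta)$. This proves (ii). □

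### A.2 Proof of Theorem 2 (Stability of Forward KL)

It suffices to find a coercive $C^1$ function $L$ and a number $\sigma>\delta$ such that

$$2\langle\nabla L,F\rangle-\|\nabla L\|^2\ge\sigma^2\|F\|^2. \tag{13}$$

Indeed, Eq. (13) implies both $\langle\nabla L,F\rangle\ge\sigma\|\nabla L\|\|F\|$ and $\langle\nabla L,F\rangle\ge\sigma^2\|F\|^2/2$. Along a $\delta$-trajectory, it follows that

$$\dot L\le-(1-\delta/\sigma)\langle\nabla L,F\rangle\le-\tfrac12\sigma(\sigma-\delta)\|F\|^2.$$

The trajectory is thus bounded with $\int\|F\|^2dt<\infty$, and it converges as in Appendix A.1.

Put $\Delta_s=Q_s-P_s$. Let $D_h$ be the sum of $\Delta_s^2$ over all nodes of depth $h$, including leaves. Then $D_0=0$, and the children of context $s$ contribute $\|Q_sq_s-P_sp_s\|^2$ to $D_{|s|+1}$.

**Step 1: Define a Clipped Loss at Each Context.** Fix a context and drop its subscript. Let token 1 maximize $p$, and let $o$ be the point mass on that token. Define

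$$\lambda=\frac1{130H},\quad a=1-p_1,\quad b=1-q_1,\quad\tau=4a+2\lambda,\quad t=\min\{1,\tau/b\},$$

$$e=q-p,\qquad\hat e=t(q-o)+(o-p).$$

Since $\nabla\log q_1=o-q$, we have $\hat e=\nabla\ell$ for

$$\ell=\chi(q_1)+\sum_{k\ne1}p_k(z_1-z_k),\qquad\chi'(q_1)=-t/q_1.$$

To see that $\ell$ is coercive, put $y=\log(b/q_1)$ and write $\ell=[\chi(q_1)-ay]+\sum_{k\ne1}p_k\log(b/q_k)$. The bracket has derivative $\min\{b,\tau\}-a$ in $y$. This has a negative limit at $-\infty$ and a positive limit at $+\infty$. The remaining sum is nonnegative and coercive in the conditional distribution of the other tokens.

**Step 2: Compare the Clipped and Unclipped Gradients.** Let $I=\langle\hat e,e\rangle$. We claim that

$$\|\hat e\|^2\le2\tau^2,\qquad I\ge\|\hat e\|^2,\qquad I\ge\min\{\|e\|^2,\ \tau\|e\|/3\}. \tag{14}$$

Two distributions with masses $a$ and $b$ outside token 1 have squared distance at most $(a-b)^2+a^2+b^2\le2\max\{a,b\}^2$. Applying this to $p$ and $tq+(1-t)o$ gives the first bound.

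If $b\le\tau$, then $\hat e=e$ and the other two bounds are immediate. If $b>\tau$, put $x=q-o$, so that $e=\hat e+(1-t)x$ and $\|x\|\ge b$. Using $a\le\tau/4$, we get

$$\langle\hat e,x\rangle\ge\|x\|\big(t\|x\|-\sqrt2a\big)\ge b\tau/2,\qquad\|\hat e\|^2\ge(\tau-a)^2\ge\tau^2/2.$$

Hence $I\ge\|\hat e\|^2+(b-\tau)\tau/2\ge b\tau/2$. Since $\|e\|\le\sqrt2b$, Eq. (14) follows.

**Step 3: Bound the Growth of the Mismatch.** We next show that

$$\|Qq-Pp\|^2\le(1+\lambda)\Delta^2+32\,PQI/\tau. \tag{15}$$

Let $m=\min\{P,Q\}$, so that $m(m+|\Delta|)=PQ$. We have $Qq-Pp=\Delta\pi+me$, where $\pi=p$ if $Q\le P$ and $\pi=q$ otherwise. Put $\epsilon=\tau/16$.

If $\|e\|\ge\epsilon$, then $I\ge\epsilon\|e\|$. Using $\|\pi\|\le1$ and $\|e\|\le2$, we get

$$\|Qq-Pp\|^2\le\Delta^2+2PQ\|e\|\le\Delta^2+2PQI/\epsilon.$$

If $\|e\|<\epsilon$, then $I\ge\|e\|^2$. Also $\|p\|\le\sqrt{p_1}\le1-a/2$, so $\|\pi\|\le1-a/2+\epsilon=1+\lambda/4-\epsilon$. By Cauchy–Schwarz,

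$$\|Qq-Pp\|^2\le(1+\lambda/4)\Big[(1+\lambda/4-\epsilon)\Delta^2+m^2\|e\|^2/\epsilon\Big].$$

Both cases give Eq. (15).

**Step 4: Telescope down the Tree.** Let $v_s=(\lambda/\tau)P\hat e$ and $\Gamma_s=2\langle v_s,F_s\rangle-\|v_s\|^2$. Eq. (14), together with $P^2\le2PQ+\Delta^2$ and $\lambda/\tau\le1/2$, gives

$$\Gamma_s\ge\lambda PQI/\tau-2\lambda^2\Delta^2.$$

Substitute this into Eq. (15), use $65\lambda=1/(2H)$, and sum over the contexts of depth $h$:

$$D_{h+1}\le\Big(1+\frac1{2H}\Big)D_h+\frac{32}\lambda\sum_{|s|=h}\Gamma_s. \tag{16}$$

Put $\omega_h=1-h/H$ and $L=\sum_s\omega_{|s|}(\lambda/\tau_s)P_s\ell_s$. This function is coercive, and its gradient at context $s$ is $\omega_{|s|}v_s$. Multiply Eq. (16) by $\omega_h$ and sum over $0\le h<H$. Since $\omega_h^2\le\omega_h$, we obtain

$$\frac1{2H}\sum_{h=1}^HD_h\le\frac{32}\lambda\sum_s\omega_{|s|}\Gamma_s\le\frac{32}\lambda\Big(2\langle\nabla L,F\rangle-\|\nabla L\|^2\Big).$$

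Finally, $F_s=(Q_sq_s-P_sp_s)-\Delta_sp_s$ gives $\|F\|^2\le4\sum_hD_h$. As $4\cdot2\cdot32\cdot130<200^2$, Eq. (13) holds with $\sigma=1/(200H)$. This proves (i).

**Step 5: Discounted Positions.** Now $F_s=\gamma^{|s|}Q_s(q_s-p_s)$. Let $n_h$ be the norm of the depth-$h$ part of $F$. The identity $Qq-Pp=\Delta p+Q(q-p)$ gives $\sqrt{D_{h+1}}\le\sqrt{D_h}+\gamma^{-h}n_h$. Hence $\gamma^h\sqrt{D_h}\le\sum_{j<h}\gamma^{h-j}n_j$.

Take $L=\sum_s\gamma^{|s|}P_sD_{\rm KL}(p_s\|q_s)$. By Young's convolution inequality,

$$\|\nabla L-F\|\le\Big(2\sum_h\gamma^{2h}D_h\Big)^{1/2}\le\frac{\sqrt2\gamma}{1-\gamma}\|F\|\le\frac{\|F\|}{\sqrt{2\kappa}}.$$

This is Eq. (13) with $\sigma^2=1-1/(2\kappa)$. Since $\delta^2=1-4\kappa/(1+\kappa)^2\le1-1/\kappa$, part (ii) follows. □

### A.3 Two Lemmas for Constructing Closed Paths

By Eq. (6), for $0\le m\le1$,

$$\rho_H\ge\frac{1-m}{1+m}\quad\Longrightarrow\quad\sigma_H\le2\sqrt m. \tag{17}$$

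Split a tree into the subtree at a node $s$ and the remainder, which we call the *gate*. The gate's field $F^g$ does not depend on the subtree's logits. The subtree's field is $Q_s$ times its field as a stand-alone instance.

A *spring* is a path in the subtree's logits that ends at the teacher. Using the stand-alone field, let $W$ and $C$ be its work and cost, $\Lambda$ its length, and $\Phi$ the norm of the field at its starting point.

**Lemma 1 (Gate and Spring).** *Consider a gate path along which $Q_s$ goes from $d_0$ to $d_1>d_0$. Let $C_g=\int\|F^g\|\|dz\|$ and $\Lambda_g=\int Q_s\|dz\|$, and let $\Phi_g$ be the sum of $\|F^g\|$ at its two ends. For any spring with $W>0$, if the whole tree has horizon $H$, then*

$$\rho_H\ge\frac{(d_1-d_0)W}{(d_1+d_0)C+2C_g+\Phi_g\Lambda+\Phi\Lambda_g}. \tag{18}$$

*Proof.* Start with the subtree at the teacher and $Q_s=d_0$. Run the spring backward, then the gate forward, then the spring forward, then the gate backward. The work of the two gate moves cancels, leaving $(d_1-d_0)W$. By the triangle inequality, the spring moves cost at most $(d_1+d_0)C+\Phi_g\Lambda$ and the gate moves at most $2C_g+\Phi\Lambda_g$. □

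For a two-token teacher $(p_0,p_1)$, let $x\ge0$ be the distance from its logits in the direction favoring token 1. Then $q_0(x)$ decays exponentially in $x$. By Eq. (1), the field is $\phi(x)$ times the unit vector in this direction, with $\phi(x)>0$ for $x>0$. Write $U(R)=\int_0^R\phi$.

**Lemma 2 (Diluted Springs).** *For every $R>0$ and integer $N\ge2$, there is a spring of horizon two with*

$$W=C=U(R),\qquad\Lambda=R\sqrt N,\qquad\Phi=\phi(R)/\sqrt N.$$

*Moreover, every interval $[R_0,2R_0]$ with $R_0>0$ contains an $R$ with $R\phi(R)\le2U(R)^2/U(R_0)$.*

*Proof.* Take a root with $N$ equally likely tokens and hold it at the teacher. Below each token place a two-token context, and move all of these together from $R$ to $0$. The last claim follows from $\int_{R_0}^{2R_0}\phi/U^2\le1/U(R_0)$. □

### A.4 Proof of Proposition 1 (Tail Damping Is Exponentially Fragile)

We prove Eq. (9) under the weaker hypothesis $U_\infty:=U(\infty)<\infty$. The case $H=1$ is trivial. All limits $R\to\infty$ below are taken along a sequence on which $\phi(R)\to0$.

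Define $W_1=U_\infty$ and $W_{h+1}=(1+p_0)W_h+U_\infty$. We claim that there are springs of horizon $h$ with $(W,C,\Phi)$ arbitrarily close to $(W_h,W_h,0)$. For $h=1$, move one context from $R$ to $0$.

For the induction, put a two-token root at position $R$, and put a horizon-$h$ spring at its starting point below each token. Run the spring below token 1, move the root to $0$, and run the spring below token 0. The total work is $q_1(R)W+U(R)+p_0W$. The total cost is at most

$$C+\big(\phi(R)+q_0(R)\Phi\big)\Lambda+U(R)+\Phi\int_0^\infty q_0(x)\,dx+p_0C.$$

The initial field has norm at most $\phi(R)+\Phi$. Letting first $R\to\infty$ and then $(W,C,\Phi)\to(W_h,W_h,0)$ proves the claim.

Now place a spring of horizon $H-1$ below token 0 of a two-token gate that moves from $R$ to $0$. This gate has $d_1=p_0$, $C_g\le U_\infty$ and $\Lambda_g\le\int_0^\infty q_0$, while $d_0,\Phi_g\to0$ as $R\to\infty$. Taking limits in the same order in Eq. (18) gives

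$$\rho_H\ge\frac{p_0W_{H-1}}{p_0W_{H-1}+2U_\infty}=\frac{(1+p_0)^{H-1}-1}{(1+p_0)^{H-1}+1}.$$

Eq. (17) completes the proof. □

### A.5 Proof of Theorem 3 (Universal Barrier)

Since $\sigma_H\le1$, we may assume $H\ge6$. Use the two-token teacher $(1-\eta,\eta)$. The number $\eta<1/2$ is specified in Step 3 and depends only on $H$.

**Step 1: Reduce to at Most Linear Growth.** If $U(\infty)<\infty$, Appendix A.4 gives $\sigma_H\le2(3/2)^{-(H-1)/2}$.

Suppose $\limsup_{R\to\infty}U(R)/R=\infty$. Lemma 2 gives a sequence of $R$ on which $U(R)\to\infty$ and both $R$ and $\sqrt{R\phi(R)}$ are $o(U(R))$. With $N=2+\lfloor\phi(R)/R\rfloor$, the diluted springs have $\Lambda,\Phi=o(W)$. For any fixed two-token gate path, Eq. (18) then gives $\rho_H\ge(d_1-d_0)/(d_1+d_0)$. We may take $d_0/d_1$ arbitrarily small, so $\sigma_H=0$.

It remains to treat the case $U(\infty)=\infty$ and $U(R)=O(R)$. Choose $x_0>0$ with $q_1(x_0)=1-\eta$, and set $y(x)=\int_{x_0}^x1/\phi$. Cauchy–Schwarz gives $(x-x_0)^2\le y(x)U(x)$. Thus $y$ has an inverse $x(y)$ on $[0,\infty)$, and $x(y)=O(y)$ at infinity. The function $w(y)=U(x(y))-U(x_0)$ is increasing and unbounded, with

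$$w(0)=0,\qquad w'(y)=\phi(x(y))^2,\qquad w(y)=O(y).$$

**Step 2: Define Idealized Schedules.** A *schedule* is a binary tree together with continuous, piecewise linear *clocks* $c_s:[0,T]\to[0,\infty)$, one for each context, that vanish at $0$ and $T$. At each time, the *active path* descends from the root, taking token 1 where the clock is positive and token 0 elsewhere. Let $\iota_s(t)\in\{0,1\}$ indicate whether $s$ is on this path. At scale $Y>0$, define

$$\mathcal E^0=\sum_s\int_{c_s>0}\iota_s\,Yw'(Yc_s)\,dt,\qquad\mathcal R^0=\sum_s\int_{c_s>0}(\dot c_s+\iota_s)^2\,Yw'(Yc_s)\,dt.$$

We use four kinds of motion:

- An active clock falling from $c$ to $0$ at unit speed adds $w(Yc)$ to $\mathcal E^0$ and nothing to $\mathcal R^0$.
- An active clock rising from $0$ to $c$ at unit speed adds $4w(Yc)$ to $\mathcal R^0$.
- An inactive clock rising from $0$ to $c$ at speed $v$ adds $v\,w(Yc)$ to $\mathcal R^0$.
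- An inactive clock at rest adds nothing.

**Step 3: Turn a Schedule into a Closed Path.** Write $\bar w=w(\bar Y)$, and call $\bar Y$ a *peak* if $w(c\bar Y)\le c^2\bar w$ for all $c\ge1$. Let $t_i$ be the breakpoints of the schedule, including $0$ and $T$. Put

$$A(Y)=\sum_s\int_{c_s>0}Yw'(Yc_s)\,dt+\sum_{i,s:\,c_s(t_i)>0}Yw'(Yc_s(t_i)).$$

At a peak, some $Y\in[\bar Y,2\bar Y]$ has $A(Y)\le B\bar w$, where $B$ depends only on the schedule. For the second sum, this follows by averaging over $Y$, since $\int_{\bar Y}^{2\bar Y}w'(cY)\,dY\le w(2c\bar Y)/c$. In the first sum, a piece of nonzero slope contributes at most $w(2\bar Y\max_t c_s)/|\dot c_s|$. A constant piece contributes at most $T$ times a term of the second sum.

The two schedules below depend only on $H$. We fix $\eta$ so that $H\eta\sqrt B\le1/2$ for both. This choice does not involve $G$.

At time $Yt$, place context $s$ at position $x(Yc_s(t))$ if its clock is positive, and at $0$ otherwise. In the first case, its velocity is $\dot c_s\phi$ and its field is $Q_s\phi$. In the second, both vanish. Each context gives probability at least $1-\eta$ to the token selected by its clock, so $|Q_s-\iota_s|\le H\eta$.

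At breakpoints, some contexts jump between $0$ and $x_0$. At each breakpoint, insert one unit of time in which these contexts move linearly and the others rest. On the inserted intervals, $\|\dot z\|^2+\|F\|^2=O(1+A(Y)/Y)$, which stays bounded as $\bar Y\to\infty$. By the triangle inequality in $L^2$, the resulting closed path satisfies

$$\sqrt{\mathcal R}\le\sqrt{\mathcal R^0}+H\eta\sqrt{A(Y)}+O(1),\qquad\sqrt{\mathcal E}\ge\sqrt{\mathcal E^0}-H\eta\sqrt{A(Y)}.$$

Since $\bar w\to\infty$, Eqs. (6) and (11) give, at all sufficiently large peaks,

$$\sigma_H\big(\sqrt{\mathcal E^0}-\sqrt{\bar w}\big)\le\sqrt{\mathcal R^0}+\sqrt{\bar w}. \tag{19}$$

The remaining steps select scales by the classical method of Pólya peaks (Edrei, 1965).

**Step 4: Use a Comb When $w(y)/y^{1/3}$ Is Unbounded on $[1,\infty)$.** Choose an arbitrarily large $y_0$ that maximizes $w(y)/y^{1/3}$ on $[1,y_0]$. Let $\bar Y$ maximize $w(y)/y^2$ on $[y_0,\infty)$. Then $\bar Y$ is a peak, and $w(y)\le(y/\bar Y)^{1/3}\bar w$ on $[1,\bar Y]$. Put $n=\lfloor H/3\rfloor$. For $\bar Y\ge n$ and $Y\in[\bar Y,2\bar Y]$, it follows that

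$$w(cY)\le4c^{1/3}\bar w\qquad(1/n\le c\le1). \tag{20}$$

Take a spine $s_1,\dots,s_{2n}$ linked by token 0. For each $j>n$, attach below token 1 of $s_j$ a *tooth*, which is a chain of $n$ contexts linked by token 1. The horizon is $3n\le H$. Put $b_j=\min\{j/n,1\}$, and use the following schedule.

1. With all spine clocks at zero, raise every tooth clock to $1$ at speed $n^{-2}$.
2. Raise the clock of $s_1$ to $b_1$ at unit speed.
3. Lower the clocks of $s_1,\dots,s_{2n}$ in turn at unit speed, each together with its tooth. For each $j\ge2$, raise the clock of $s_j$ to $b_j$ while $s_1,\dots,s_{j-1}$ are being lowered, at the constant speed $v_j=b_j/\sum_{i<j}b_i$.

Every falling clock is active. Every other positive clock is inactive, except that of $s_1$ in stage 2. We have $v_j=2/(j-1)\le4/j$ for $2\le j\le n$, and $v_j\le2/n$ for $j>n$. By Eq. (20),

$$\mathcal R^0\le4\bar w\Big[1+4+\sum_{j=2}^n\frac4j\Big(\frac jn\Big)^{1/3}+2\Big]\le76\,\bar w.$$

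The teeth alone give $\mathcal E^0\ge n^2\bar w$. Eq. (19) yields $\sigma_H\le10/(n-1)$.

**Step 5: Use a Complete Tree Otherwise.** Now $w(y)/\sqrt y\to0$. So there are arbitrarily large $\bar Y$ with $w(c\bar Y)\le\sqrt c\,\bar w$ for all $c\ge1$, and these are peaks.

Below token 1 of the root, attach a complete binary tree with $k=H-1$ levels of contexts. With the root clock at zero, raise the clocks of this subtree at speed $2^{-k}$. Bottom contexts receive the value $1$, and a context with $i\ge1$ levels below it receives $2^{i-1}$.

If all active positive clocks fall at unit speed, an active subtree with $i$ levels empties in time $2^{i-1}$. This follows by induction: its top clock and its token-1 subtree empty together, and then its token-0 subtree takes equally long.

Empty the attached tree in this way. Meanwhile, let the root clock rise at unit speed for time $2^{k-2}$ and then fall back at unit speed. The bottom contexts give $\mathcal E^0\ge2^{k-1}\bar w$. Every clock satisfies $w(Yc_s)\le2^{k/2}\bar w$, and fewer than $2^k$ clocks were raised at speed $2^{-k}$. Thus $\mathcal R^0\le5\cdot2^{k/2}\bar w$, and Eq. (19) gives $\sigma_H=O(2^{-H/4})$.

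In every case $\sigma_H=O(1/H)$ with an absolute constant. □

### A.6 Proof of Theorem 4 (Uniqueness of Forward KL)

Each spring in this proof moves contexts at a single depth. Position weights therefore multiply its $W$, $C$ and $\Phi$ by one common constant, and they change the bounds on the gate by constant factors. None of the limits below is affected, so we omit the weights.

**Step 1: The Case $f'(\infty)<\infty$.** Here $g(u)/u=f(u)/u-f'(u)\to0$ as $u\to\infty$. By Eq. (3), every two-token teacher has $\phi(x)\to0$ as $x\to\infty$, and

$$U(\infty)=p_0f'(\infty)+f(p_1)\in(0,\infty). \tag{21}$$

One-context springs thus have $W=C\to U(\infty)$ and $\Phi\to0$.

If $f(0+)=\infty$, use the gate of Appendix A.4 with teacher $(1/2,1/2)$. Its cost is at most a constant $B$. Taking limits as there gives $\rho_2\ge U(\infty)/(U(\infty)+4B)$, where $U$ belongs to the spring's teacher. Letting that teacher's $p_1\to0$ gives $\rho_2=1$.

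If $f(0+)<\infty$, then $g(0+)$ is finite, because $g$ is decreasing and convexity gives $g\le f(0+)$. Use a three-token gate with

$$p=(1-2\eta,\eta,\eta),\qquad q=\big(\eta,(1-\eta)y,(1-\eta)(1-y)\big),\qquad\epsilon\le y\le\tfrac12,$$

and place the spring below its second token. As $\eta\to0$, the first token has $q_kg(u_k)\to0$, and the other two have $g(u_k)\to g(0+)$ uniformly in $y$. By Eq. (3), the gate's field tends to zero uniformly. The length of the gate path does not depend on $\eta$, and

$$\Lambda_g\le\int_0^{1/2}y\Big(\frac1y+\frac1{1-y}\Big)dy\le1.$$

Eq. (18) gives $\rho_2\ge(\frac12-\epsilon)W/((\frac12+\epsilon)W+\Phi)$. Letting $\epsilon,\Phi\to0$ again gives $\rho_2=1$.

**Step 2: Find a Curve of Zero Gradients.** Now suppose $f'(\infty)=\infty$. The limit in Eq. (21) is then $U(\infty)=\infty$.

On three tokens $a,b,c$, write $q=(y,(1-y)\beta,(1-y)(1-\beta))$. Eq. (3) becomes

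$$G_a=y(1-y)\big[g(u_a)-\beta g(u_b)-(1-\beta)g(u_c)\big].$$

The bracket has positive derivative in $y$. It is negative near $y=0$ and positive near $y=1$. So it has a unique zero $y(\beta)$, which is $C^1$ in $\beta\in(0,1)$.

We claim that $y(\beta)$ is nonconstant for some teacher. Otherwise $y(\beta)\equiv p_a$ for every teacher, since $q=p$ is a zero. As the teacher and $\beta$ vary, this gives

$$g(1)=\beta g(u_b)+(1-\beta)g(u_c)\quad\text{whenever}\quad\beta u_b+(1-\beta)u_c=1.$$

The slope $(g(u)-g(1))/(u-1)$ is then the same for every $u>1$ and every $u<1$. Hence $g$ is affine and $f''(u)$ is proportional to $1/u$. This makes $D_f$ a multiple of FKL, a contradiction. (This affinity argument is the one behind the sign-alignment theorem of Anonymous, 2026.)

Fix such a teacher, and fix $\beta_0,\beta_1$ with $r=y(\beta_0)/y(\beta_1)<1$.

**Step 3: Spread the Remaining Gradient.** Split each of $b$ and $c$ into $n$ equally likely tokens, in both teacher and student. The likelihood ratios are unchanged. So $G_a$ remains zero along the curve, and each new token receives $1/n$ of the original token's gradient.

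Chain $H-2$ such contexts through token $a$, and move them together from $\beta_0$ to $\beta_1$. Along this gate path, the field has norm $O(n^{-1/2})$ and the length is $O(\sqrt n)$. Hence

$$C_g=O(1),\qquad\Phi_g=O(n^{-1/2}),\qquad\Lambda_g=O(\sqrt n),\qquad d_0/d_1=r^{H-2},$$

where $d_0$ and $d_1$ do not depend on $n$.

Attach a diluted spring at the end of the chain. Choose $N\ge2$ and $n$ so that $N/n$ is within a factor of two of $\phi(R)/R$. Then

$$2C_g+\Phi_g\Lambda+\Phi\Lambda_g=O\big(1+\sqrt{R\phi(R)}\big).$$

By Lemma 2, this is $o(U(R))$ along a sequence $R\to\infty$. Eqs. (17) and (18) give $\sigma_H\le2r^{(H-2)/2}$, which is Eq. (8). □

### A.7 Proof of Proposition 2 (Margin of m-RKL)

Let $n=\lfloor(V-1)/2\rfloor$. Partition the vocabulary into one token $b$ and two groups $A$ and $B$, each of size at least $n$. Give them teacher masses $1/2$, $\eta$ and $1/2-\eta$ respectively, where $\eta<1/4$. All distributions will be uniform within each group.

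Before centering, give token $b$ the logit $y$ and the other tokens the logits $\log\nu$, where $\nu$ is a distribution on $A\cup B$. Let $\nu^0$ be the teacher conditioned on $A\cup B$, and let $\nu^1$ put mass $1/3$ on $A$.

For either choice and all sufficiently negative $y$, token $b$ is the only one with $q_k<p_k$. Put $S=\sum_{k\ne b}q_k\log(q_k/p_k)$. Then $G_b=-S$, while the other entries lie in $[0,S/n]$ and sum to $S$. Therefore

$$\|G\|\le S\sqrt{1+1/n}.$$

As $y\to-\infty$, $S$ tends to $S_0=\log2$ under $\nu^0$, and to a limit $S_1\ge\frac13\log\frac1{3\eta}$ under $\nu^1$. Take $\eta$ small enough that $S_1>S_0$.

Form a closed path as follows. Raise $y$ from $-2R$ to $-R$ under $\nu^1$, switch to $\nu^0$, lower $y$ to $-2R$, and switch back. For a fixed teacher, $\|G\|\le2\log(1/\min_kp_k)$ everywhere, so the two switches have work and cost $O(1)$. Centering preserves work and does not increase length. Letting $R\to\infty$ gives

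$$\rho_1\ge\frac{S_1-S_0}{(S_1+S_0)\sqrt{1+1/n}}.$$

Letting $\eta\to0$ and applying Eq. (6) gives $\sigma_1^2\le1/(n+1)\le2/V$. □
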